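# Sensitivity Analysis in Nondegenerate Linear Programming: A Short Proof of the Yıldırım–Todd Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear program with a unique, nondegenerate optimal solution, and the changes of its right-hand side and cost vector that one interior-point step can absorb. Yıldırım and Todd proved that the bounds on these changes tend to the symmetrized optimal-basis bounds as the duality gap tends to zero, uniformly over strictly feasible points. We derive their theorem from one inequality, obtained by subtracting equations of the optimal simplex tableau. The proof uses neither Hoffman's lemma nor any perturbation result for matrix inverses. It also covers simultaneous perturbations and gives explicit constants whenever the gap is below an explicit threshold.

**Key words.** sensitivity analysis – linear programming – interior-point methods – simplex tableau

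## 1. Introduction

The subject of this note is the relation between two forms of sensitivity analysis in linear programming (LP). The simplex approach asks which changes in the data leave a basis optimal. The interior-point approach of Yıldırım and Todd [6] asks which changes can be absorbed by one Newton step from a strictly feasible point. Their main theorem [6, Theorem 2] assumes a unique, nondegenerate solution. It says that the second answer converges to a symmetrized form of the first, with an error of the order of the duality gap, however poorly centered the point may be.

Kim, Park, and Park [3] obtained a related limit for a step that changes only the primal or only the dual solution; see the account in [6]. Yıldırım and Todd [7] later studied degenerate LPs, and Yıldırım [5] proved analogues for semidefinite programming at points on or very near the central path.

The proof in [6] locates the point by Hoffman's lemma and expands the inverse of the normal matrix by the Neumann lemma. It then estimates six matrix blocks, checking that the unbounded terms cancel. A second route is available from the classical fact that the Jacobian of the optimality conditions is nonsingular at a nondegenerate solution; see Fiacco [1] and Gonzalez-Lima, Wei, and Wolkowicz [2]. On that route one proves nonsingularity, bounds the distance from the point to the optimum, applies Lipschitz continuity of matrix inversion, and rescales the step to identify its limit.

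Both routes show that the point is near the optimum and then carry this information through a matrix inverse. Our argument skips both stages. Each row or column of the optimal tableau gives one equation for the point and one for the Newton step. Eliminating the leading term between them yields an exact formula for the error, and the triangle inequality bounds it in terms of the duality gap. The tableau equations are textbook material, as is the orthogonality identity that we use for the gap (see, e.g., Wright [4]). The Newton step and its description by a single vector of relative changes are taken from [6]. Our contribution is the elimination and the resulting inequality (Lemma 1), which we have not seen elsewhere.

Section 2 recalls the two bounds, proves the theorem, and shows by an example that a restriction on the gap is necessary. Section 3 contains a short discussion.

## 2. Linear Programming

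Let $A\in\mathbb R^{m\times n}$ have full row rank, and consider the primal-dual pair

$$
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.
$$

A feasible triple $(x,y,s)$ is *strictly feasible* if $x>0$ and $s>0$. Its duality gap is $x^Ts=n\mu$. We write $X$ and $S$ for the diagonal matrices of $x$ and $s$, put $D^2=XS^{-1}$, and let $e$ be the all-ones vector. For a matrix, $\|\cdot\|_\infty$ is the induced norm, which bounds the absolute value of every entry. The perturbed data are $b+\Delta b$ and $c+\Delta c$.

### *2.1. Interior-Point Approach*

At a strictly feasible point, define

$$
P=S^{-1}A^T(AD^2A^T)^{-1},\qquad Q=S^{-1}\bigl(I-A^T(AD^2A^T)^{-1}AD^2\bigr).
$$

The interior-point bounds, numbered (4) and (11) in [6, Section 2], are $\|P\Delta b\|_\infty\le1$ and $\|Q\Delta c\|_\infty\le1$. We treat them together by setting

$$
u=P\Delta b-Q\Delta c,\qquad \mathcal R=\{(\Delta b,\Delta c):\ \|u\|_\infty\le1\}.
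$$

With $\Delta y=(AD^2A^T)^{-1}(\Delta b+AD^2\Delta c)$, we have

$$
Su+\Delta c=A^T\Delta y,\qquad AXu=\Delta b. \tag{1}
$$

The first equation restates the definition of $u$, and multiplying it by $AD^2$ gives the second. We need nothing else about $P$ and $Q$.

To interpret the bound, note that by (1) the step $\Delta x=Xu$, $\Delta s=-Su$ solves the Newton system

$$
A\Delta x=\Delta b,\qquad A^T\Delta y+\Delta s=\Delta c,\qquad S\Delta x+X\Delta s=0.
$$

A full step leads to $X(e+u)$ and $S(e-u)$. It is therefore feasible for the perturbed problems exactly when $(\Delta b,\Delta c)\in\mathcal R$.

### *2.2. Simplex Approach*

From now on we assume, as in [6], a unique, nondegenerate optimal solution $(x^*,y^*,s^*)$. After reordering the columns, $A=[B\ \ N]$ with $B$ nonsingular, and

$$
x_B^*>0,\qquad x_N^*=0,\qquad s_B^*=0,\qquad s_N^*>0.
$$

Throughout, $i$ ranges over the basic indices and $j$ over the nonbasic ones, and a maximum over an empty set is zero. Let $H=(h_{ij})=B^{-1}N$ be the optimal tableau, and define

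$$
P^*=\begin{bmatrix}(X_B^*)^{-1}B^{-1}\\ 0\end{bmatrix},\qquad
Q^*=\begin{bmatrix}0&0\\ -(S_N^*)^{-1}H^T&(S_N^*)^{-1}\end{bmatrix}.
$$

The symmetrized simplex bounds, numbered (16) and (17) in [6, Section 2], are $\|P^*\Delta b\|_\infty\le1$ and $\|Q^*\Delta c\|_\infty\le1$. As before, set

$$
u^*=P^*\Delta b-Q^*\Delta c,\qquad \mathcal R^*=\{(\Delta b,\Delta c):\ \|u^*\|_\infty\le1\},
$$

so that

$$
X_B^*u_B^*=B^{-1}\Delta b,\qquad S_N^*u_N^*=H^T\Delta c_B-\Delta c_N. \tag{2}
$$

The perturbed basic variables are $X_B^*(e+u_B^*)$, and the perturbed reduced costs are $S_N^*(e-u_N^*)$. Thus a perturbation lies in $\mathcal R^*$ exactly when both it and its negative leave the basis optimal.

### *2.3. Comparison of the Two Approaches*

We measure the duality gap on a scale set by the tableau:

$$
\kappa=\max_{i,j}\frac{|h_{ij}|}{x_i^*s_j^*},\qquad \theta=\kappa\,x^Ts=\kappa n\mu .
$$

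The constant $\kappa$ does not depend on $(x,y,s)$. The following is [6, Theorem 2] with explicit constants.

**Theorem 1.** *Suppose that the LP has a unique, nondegenerate optimal solution. At every strictly feasible point with $\theta<1$,*

$$
\|P-P^*\|_\infty\le\frac{2\theta}{1-\theta}\,\|P^*\|_\infty,\qquad
\|Q-Q^*\|_\infty\le\frac{2\theta}{1-\theta}\,\|Q^*\|_\infty, \tag{3}
$$

*and*

$$
\frac{1-\theta}{1+\theta}\,\mathcal R^*\ \subseteq\ \mathcal R\ \subseteq\ (1+2\theta)\,\mathcal R^*. \tag{4}
$$

*In particular, as $\mu\to0$,*

$$
P=P^*+O(\mu),\qquad Q=Q^*+O(\mu) \tag{5}
$$

*uniformly over all strictly feasible points, with constants depending only on $B$, $N$, $x^*$ and $s^*$, and the interior-point bounds converge to the symmetrized simplex bounds.*

Written in blocks, (5) gives the asymptotic formulas (26) and (29) of [6, Section 2]. The theorem follows from one inequality, which holds whatever the size of the gap. We state it in the norm

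$$
\|v\|_+=\|v_B\|_\infty+\|v_N\|_\infty,\qquad\text{for which}\qquad \|v\|_\infty\le\|v\|_+\le2\|v\|_\infty .
$$

**Lemma 1.** *Suppose that the LP has a unique, nondegenerate optimal solution. For every strictly feasible point and every $(\Delta b,\Delta c)$,*

$$
\|u-u^*\|_+\le\theta\,\|u\|_+ .
$$

*Proof.* Multiply $Ax=Ax^*$ and $AXu=\Delta b$ by $B^{-1}$. By (2), row $i$ reads

$$
x_i+\sum_j h_{ij}x_j=x_i^*,\qquad x_iu_i+\sum_j h_{ij}x_ju_j=x_i^*u_i^* .
$$

The vectors $s-s^*$ and $Su+\Delta c$ lie in the range of $A^T$, so $[-H^T\ \ I]$ maps them to zero. By (2), row $j$ reads

$$
s_j-\sum_i h_{ij}s_i=s_j^*,\qquad s_ju_j-\sum_i h_{ij}s_iu_i=s_j^*u_j^* .
$$

In each pair, subtract $u_i$ (respectively $u_j$) times the first equation from the second:

$$
x_i^*(u_i^*-u_i)=\sum_j h_{ij}x_j(u_j-u_i),\qquad
s_j^*(u_j^*-u_j)=\sum_i h_{ij}s_i(u_j-u_i). \tag{6}
$$

Since $|h_{ij}|\le\kappa x_i^*s_j^*$ and $|u_j-u_i|\le\|u\|_+$, it follows that

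$$
\|u_B^*-u_B\|_\infty\le\kappa\,(x^Ts^*)\,\|u\|_+,\qquad
\|u_N^*-u_N\|_\infty\le\kappa\,(s^Tx^*)\,\|u\|_+ .
$$

Finally, $x-x^*$ lies in the null space of $A$, so $(x-x^*)^T(s-s^*)=0$. As $(x^*)^Ts^*=0$, this says that $x^Ts^*+s^Tx^*=x^Ts$. Adding the two inequalities gives the result. □

*Proof of Theorem 1.* By Lemma 1, $\|u-u^*\|_+\le\theta\|u^*\|_++\theta\|u-u^*\|_+$. Hence

$$
\|u-u^*\|_\infty\le\frac{\theta}{1-\theta}\,\|u^*\|_+\le\frac{2\theta}{1-\theta}\,\|u^*\|_\infty . \tag{7}
$$

Taking $\Delta c=0$, and then $\Delta b=0$, gives (3). When $\theta\le1/2$, the factor $2\theta/(1-\theta)$ is at most $4\kappa n\mu$, which proves (5).

By (7), $\|u\|_\infty\le\frac{1+\theta}{1-\theta}\|u^*\|_\infty$, and by Lemma 1, $\|u^*\|_\infty\le(1+2\theta)\|u\|_\infty$. These are the inclusions (4). Both factors in (4) tend to 1 as $\mu\to0$, so restricting to $\Delta c=0$ or to $\Delta b=0$ gives the convergence of each bound. □

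The theorem in [6] concerns small duality gaps, with no stated threshold. The following example shows that a threshold is needed and that ours cannot be raised in general. Consider

$$
\min\{x_2:\ x_1+x_2=1,\ x\ge0\}.
$$

Here $x^*=(1,0)^T$, $s^*=(0,1)^T$ and $\kappa=1$. The strictly feasible points are

$$
x=(1-t,\ t)^T,\qquad y=-\sigma,\qquad s=(\sigma,\ 1+\sigma)^T\qquad(0<t<1,\ \sigma>0),
$$

and $\theta=t+\sigma$. If $t=1-\sigma$, then $\theta=1$ and $\mu=1/2$, while the first entry of $P$ is $(1+\sigma)/(2\sigma)$. This is unbounded as $\sigma\to0$, so no uniform bound on $P-P^*$ holds at $\theta=1$.

The same example shows that neither factor in (4) can be improved as a function of $\theta$. Every vector $u$ arises from a perturbation, namely $\Delta b=AXu$, $\Delta c=-Su$, and (6) gives $u^*=u+(u_2-u_1)(t,\sigma)^T$. Fix $\theta=t+\sigma\in(0,1)$.

- For $u=(1,-1)^T$, the ratio $\|u^*\|_\infty/\|u\|_\infty$ equals $1+2\sigma$. It tends to $1+2\theta$ as $t\to0$.
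- For $u=(1+t,\ t-1)^T$, the ratio equals $(1-t+2\sigma)/(1+t)$. It tends to $(1-\theta)/(1+\theta)$ as $\sigma\to0$.

## 3. Discussion

We have obtained the Yıldırım–Todd theorem from the identities (6), which also explain why centrality plays no part in it. The only coordinates of the point that appear as coefficients in (6) are those of $x_N$ and $s_B$, and they appear as multipliers, never as divisors. Making some of them much smaller than $\mu$ therefore does no harm. The coordinates of $x_B$ and $s_N$ have been eliminated, so their distance from the optimum never has to be estimated.

The constant $\kappa$ has a simple meaning. A pivot on a nonzero entry $h_{ij}$ changes the objective value by $x_i^*s_j^*/h_{ij}$. Thus, if $H\ne0$, the number $\theta$ is the duality gap divided by the smallest absolute change in the objective caused by one pivot, feasible or not, from the optimal basis. It is unchanged by invertible row operations and by positive rescaling of the variables. In particular, the relative accuracy in (4) does not involve the condition number of $B$.

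The argument needs $x_B^*>0$ and $s_N^*>0$. It makes no claim about the degenerate problems of [7] or the semidefinite problems of [5].

## References

1. Fiacco, A.V. (1976): Sensitivity analysis for nonlinear programming using penalty methods. Math. Program. **10**, 287–311
2. Gonzalez-Lima, M., Wei, H., Wolkowicz, H. (2009): A stable primal-dual approach for linear programming under nondegeneracy assumptions. Comput. Optim. Appl. **44**, 213–247
3. Kim, W.-J., Park, C.-K., Park, S. (1999): An $\epsilon$-sensitivity analysis in the primal-dual interior point method. Eur. J. Oper. Res. **116**, 629–639
4. Wright, S.J. (1997): Primal-Dual Interior-Point Methods. SIAM, Philadelphia
5. Yıldırım, E.A. (2003): An interior-point perspective on sensitivity analysis in semidefinite programming. Math. Oper. Res. **28**, 649–676
6. Yıldırım, E.A., Todd, M.J. (2001): Sensitivity analysis in linear programming and semidefinite programming using interior-point methods. Math. Program. **90**, 229–261
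7. Yıldırım, E.A., Todd, M.J. (2002): An interior-point approach to sensitivity analysis in degenerate linear programs. SIAM J. Optim. **12**, 692–714
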